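\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Outlier Minimization with the Gaussian Kernel in Fixed Dimension: A Quasi-Polynomial Scheme for the RKHS Penalty and Hardness for the Coefficient Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust kernel ridge regression asks for the fewest samples whose removal brings a regularized least squares cost below a given tolerance. Papageorgiou, Bouboulis and Theodoridis posed this task with two penalties, the norm in the Reproducing Kernel Hilbert Space (RKHS) and the norm of the kernel coefficients, and applied the same greedy method to both. We show that, for the Gaussian kernel and inputs of fixed dimension $d$, the two tasks differ sharply in their worst-case complexity. With the RKHS penalty, every data set of size $N$ can be solved to within a factor $1+\delta$, in both the number of outliers and the tolerance. For fixed $\delta$, the time is polynomial in $N$ and quasi-polynomial in $\|\bm K\|/\lambda$, where $\bm K$ is the kernel matrix and $\lambda$ the regularization parameter. For $\lambda=1$ this is $\exp((\log N)^{O(d)})$. If $d\ge7$ and the Exponential Time Hypothesis holds, time $\exp((\log N)^{\Omega(d)})$ is necessary even for a constant factor. With the coefficient penalty, approximation within any constant factor is NP-hard already for $d=2$, even if the tolerance may be exceeded by a factor $N^{1/15}$.
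\end{abstract}

\section{Introduction}

A few gross errors can ruin a least squares fit. A common remedy in signal processing is to model them as a sparse vector, which is estimated together with the unknown function. In non-linear regression, where the function is taken from an RKHS, this leads to a combinatorial task: find the sparsest outlier vector for which Kernel Ridge Regression (KRR) explains the rest of the data.

Papageorgiou, Bouboulis and Theodoridis \cite{PBT} studied this task for the Gaussian kernel, in two versions. One penalizes the RKHS norm of the function, and the other the Euclidean norm of its expansion coefficients. Their greedy method, KGARD, handles either by a change of one matrix, and they adopted the coefficient penalty on experimental grounds. They describe both tasks as NP-hard, and prove that KGARD selects the true outliers first under a restrictive condition and in the absence of inlier noise.

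This leaves open how well the two tasks can be solved at all. The known hardness results for sparse approximation use arbitrary matrices. Here the matrix is the Gram matrix of points in a space of small dimension, typically a line or an image plane. That structure may make the task much easier. We find that whether it does depends on the penalty.

\begin{itemize}
\item[a)] With the RKHS penalty, the task can be approximated to any accuracy in every fixed dimension, with no assumption on the inputs, the inlier noise or the outliers. The time is quasi-polynomial in $N$ whenever $\lambda\ge N^{-O(1)}$ (Theorem \ref{th:scheme}). This also gives a guarantee on the identification of the outliers under inlier noise (Corollary \ref{cor:id}).
\item[b)] Under the Exponential Time Hypothesis, quasi-polynomial time is necessary for this task when $d\ge7$, and the exponent of $\log N$ must grow linearly with $d$ (Theorem \ref{th:eth}).
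\item[c)] With the coefficient penalty, the task is NP-hard to approximate within any constant factor for inputs in the plane (Theorem \ref{th:coef}).
\end{itemize}

The reason for the difference is locality. A function in the RKHS can be cut into patches and reassembled at almost no cost, however ill-conditioned the data are. An expansion with bounded coefficients is more rigid, and can be made to simulate a system of linear equations across the plane.

Section \ref{sec:prelim} collects facts on the Gaussian kernel. Section \ref{sec:problem} states the two tasks and reviews earlier work. The approximation scheme is described in Section \ref{sec:scheme}, the results are stated in Section \ref{sec:theory}, and Section \ref{sec:concl} concludes. The theorems are proved in the appendices.

\textbf{Notation}: Sets are calligraphic, and $\cS^c$ is the complement of $\cS$ in $\{1,\dots,N\}$. Matrices are bold capitals and data vectors are bold lowercase letters. The symbol $\|\cdot\|$ is the Euclidean or the spectral norm, and $\|\bm u\|_0$ counts the non-zero entries of $\bm u$. Multi-indices are written $\beta,\beta'$. The dimension $d$ is fixed, and $C$ is a sufficiently large constant, depending only on $d$, which may change between occurrences.

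\section{Preliminaries}
\label{sec:prelim}

The kernel is $\kappa(\bm x,\bm x')=\exp(-\|\bm x-\bm x'\|^2/\sigma^2)$ on $\Real^d$. By rescaling the inputs we take $\sigma=1$. We use two standard descriptions of its RKHS $\cH$. The first \cite{GJP} is
\begin{equation}
\label{eq:norm}
\|f\|_{\cH}^2=\frac{\pi^{-d/2}}{(2\pi)^{d}}\int|\mathcal F f(\bm\omega)|^2e^{\|\bm\omega\|^2/4}\,d\bm\omega
=\pi^{-d/2}\sum_{\beta}\frac{1}{4^{|\beta|}\beta!}\int(\partial^\beta f)^2,
\end{equation}
where $\mathcal F$ is the Fourier transform. Fourier inversion and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:deriv}
|\partial^\beta f(\bm x)|\le\sqrt{(2\beta)!/\beta!}\;\|f\|_{\cH}\le2^{|\beta|}\sqrt{\beta!}\;\|f\|_{\cH}.
\end{equation}
The second \cite{SHS} is that $\cH$ has the orthonormal basis
\begin{equation}
\label{eq:basis}
\phi_\beta(\bm x)=\sqrt{2^{|\beta|}/\beta!}\;\bm x^\beta e^{-\|\bm x\|^2}.
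\end{equation}

Let $\{(y_i,\bm x_i)\}_{i=1}^N$ be the data and $\bm K$ the Gram matrix of the inputs. Then $1\le\|\bm K\|\le N$. A unit cube contains at most $e^d\|\bm K\|$ inputs, since the corresponding block of $\bm K$ has all entries at least $e^{-d}$. For a regularization parameter $\lambda>0$ we put
\[
\Gamma=2+\|\bm K\|/\lambda,
\]
which bounds the condition number of $\bm K+\lambda\bm I$. The KRR cost of a set $\cI$ of samples is
\begin{equation}
\label{eq:Phi}
\Phi(\cI)=\min_{f\in\cH}\Big\{\sum_{i\in\cI}(y_i-f(\bm x_i))^2+\lambda\|f\|_{\cH}^2\Big\}
=\lambda\,\bm y_{\cI}^T(\bm K_{\cI,\cI}+\lambda\bm I)^{-1}\bm y_{\cI}.
\end{equation}
It is monotone in $\cI$ and lies between $\|\bm y_\cI\|^2/\Gamma$ and $\|\bm y_\cI\|^2$.

\section{Problem Formulation and Related Works}
\label{sec:problem}

\subsection{The Two Tasks}

Given $\lambda,\varepsilon>0$, the tasks of \cite[eqs.\ (5) and (6)]{PBT} are to minimize $\|\bm u\|_0$ over $\bm u,\bm\alpha\in\Real^N$ and a bias $c\in\Real$, subject to
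\begin{equation}
\|\bm y-\bm K\bm\alpha-c\bm 1-\bm u\|^2+\lambda\big(\|\bm\alpha\|^2+c^2\big)\le\varepsilon \tag{C}
\end{equation}
for the coefficient penalty, and subject to
\begin{equation}
\|\bm y-\bm K\bm\alpha-c\bm 1-\bm u\|^2+\lambda\,\bm\alpha^T\bm K\bm\alpha\le\varepsilon \tag{H}
\end{equation}
for the RKHS penalty. We call the left-hand side the \emph{cost}, and we say that the samples in the support of $\bm u$ are \emph{deleted}. By the Representer Theorem, deleting a set $\cS$ is feasible for (H) exactly when $\Phi(\cS^c)\le\varepsilon$ for the responses $\bm y-c\bm1$ and some $c$.

In either task, let $\OPT(\varepsilon)$ be the minimum. A solution is \emph{$(A,G)$-approximate} if it deletes at most $A\cdot\OPT(\varepsilon)$ samples and has cost at most $G\varepsilon$.

\subsection{Related Works}

\noindent\textbf{Robust kernel methods}\\
Besides KGARD, there are an $\ell_1$ relaxation \cite{MG} and a sparse Bayesian method \cite{MVC}. None of the three comes with an approximation ratio for arbitrary data. Ament et al.\ \cite{Ament} prove a ratio for a greedy method on a related marginal likelihood, under conditions that include diagonal dominance of the covariance matrix.

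\medskip\noindent\textbf{Algorithms with worst-case guarantees}\\
General methods for sparse convex optimization enlarge the support by a factor proportional to a restricted condition number \cite{SSZ,AS}, which here can be of order $\Gamma$. In Theorem \ref{th:scheme} the factor is $1+\delta$, and $\Gamma$ affects only the running time. Exact algorithms are known for linear models with few parameters \cite{Lauer}, and for classes of quadratic programs with indicator variables on graphs of bounded treewidth \cite{BFGK}. For interpolation in $C^m(\Real^d)$, Fefferman \cite{Fef} showed how to discard outliers optimally up to constant factors. Theorem \ref{th:eth} gives evidence that the Gaussian RKHS has no polynomial-time counterpart of his result.

\medskip\noindent\textbf{Hardness}\\
For arbitrary matrices, finding sparse solutions is NP-hard \cite{Nat} and hard to approximate \cite{ABSS,FKT}. Our Lemma \ref{lem:source} is a variant of the reduction in \cite{ABSS}. What is new in Theorems \ref{th:eth} and \ref{th:coef} is that such systems are realized by Gaussian Gram matrices in fixed dimension. Kyng and Zhang \cite{KZ} embedded general linear systems in other structured classes, for a different purpose.

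\medskip\noindent\textbf{Borrowed techniques}\\
The scheme uses the shifting technique \cite{HM,Baker} and gluing by a partition of unity \cite{MB}. The proof of Theorem \ref{th:eth} uses the fact that a nearly flat Gaussian kernel imitates polynomials \cite{DF}.

\section{An Approximation Scheme Based on Overlapping Regions}
\label{sec:scheme}

\subsection{Motivation and Proposed Scheme}

To denoise an image, the authors of \cite{PBT} cut it into overlapping regions of interest (ROIs) and treat each region separately. They do this for speed and adaptivity. We show that, for task (H), a suitable decomposition of this kind is also nearly optimal. The overlap has to grow only as a power of $\log\Gamma$.

Let $0<\delta\le1/2$, and set
\begin{equation}
\label{eq:par}
L=\log(\Gamma/\delta),\qquad w=CL^{3/2}/\delta,\qquad M=\lceil C/\delta\rceil,\qquad \ell=Mw .
\end{equation}
A \emph{shift} is a vector in $w\cdot\{0,\dots,M-1\}^d$. Each shift defines a tiling of $\Real^d$ by cubes of side $\ell$, with a corner at that vector. An \emph{ROI} is a tile enlarged by $w$ on every side. We identify an ROI $\cB$ with the set of samples it contains.

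Algorithm \ref{alg} solves the task inside each ROI for every possible number of deletions. It then distributes the deletions among the ROIs.

\begin{algorithm}[t]
\caption{Approximation scheme for task (H)}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: the data, $\lambda$, $\varepsilon$, $\delta$.
\For{each $c=y_i+j\delta\sqrt{\varepsilon/N}$, with $i\le N$ and integer $|j|\le1+2\sqrt{\Gamma N}/\delta$}
\For{each shift}
\For{each non-empty ROI $\cB$ and each $m=0,\dots,|\cB|$}
\State Compute $\cS_{\cB,m}$ and $V_{\cB,m}$ for the responses $\bm y-c\bm1$ (Section \ref{sec:local}).
\EndFor
\State Choose $(m_\cB)$ to minimize $\sum_\cB m_\cB$ subject to $\sum_\cB V_{\cB,m_\cB}\le(1+\delta)^{12}\varepsilon$.
\State If such a choice exists, record the set $\bigcup_\cB\cS_{\cB,m_\cB}$.
\EndFor
\EndFor
\State \textbf{Output}: the smallest recorded set $\hat\cS$, and the KRR fit $\hat f+\hat c$ on $\hat\cS^c$.
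\end{algorithmic}
\end{algorithm}

\subsection{Implementation Within a Region}
\label{sec:local}

Move the center of the ROI to the origin. Keep the $r$ basis functions \eqref{eq:basis} with $|\beta|\le p:=\lceil C\ell^2\rceil$, so that $r\le(p+1)^d$. Given $m$, let $T$ be the sum of the $|\cB|-m$ smallest squared responses in $\cB$. Enumerate all coefficient vectors $\bm\theta\in\Real^r$ whose entries are multiples of
\[
\frac{\delta}{\Gamma}\sqrt{\frac{T}{\lambda r}}
\]
and are at most $\sqrt{T/\lambda}$ in absolute value. If $T=0$, only $\bm\theta=\bm0$ is used. For each $\bm\theta$, delete the $m$ samples with the largest absolute residuals, and add $\lambda\|\bm\theta\|^2$ to the remaining squared residuals. Let $V_{\cB,m}$ be the smallest value obtained and $\cS_{\cB,m}$ the corresponding deleted set.

The choice of $(m_\cB)$ is a knapsack problem with integer counts that sum to at most $2^dN$. Dynamic programming solves it in $O(N^2)$ steps.

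\section{Theoretical Analysis}
\label{sec:theory}

For the upper bound we count operations on real numbers, including square roots, exponentials and rounding. The lower bounds use rational data and the usual Turing model.

\subsection{The RKHS Penalty}

\begin{theorem}
\label{th:scheme}
Fix $d$. For all data in $\Real\times\Real^d$, all $\lambda,\varepsilon>0$ and all $0<\delta\le1/2$, Algorithm \ref{alg}, run with $\delta/30$ in place of $\delta$, returns a $(1+\delta,1+\delta)$-approximate solution of task \textup{(H)}. It is deterministic and uses at most
\[
N^4\exp\big(C\,\delta^{-4d}\log^{3d+1}(\Gamma/\delta)\big)
\]
operations.
\end{theorem}

The proof is in Appendix A.

\begin{remark}
On a pixel lattice with a kernel width of $\sigma$ pixels, $\|\bm K\|\le(1+\sigma\sqrt\pi)^2$. For fixed $\sigma,\lambda,\delta$, the task on a whole image is therefore approximated in polynomial time. The constants are far too large for practical use.
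\end{remark}

The Exponential Time Hypothesis (ETH) implies that 3SAT on formulas with $n_0$ clauses cannot be decided in time $2^{o(n_0)}$ \cite{IPZ}. Under it, the form of the running time in Theorem \ref{th:scheme} cannot be improved.

\begin{theorem}
\label{th:eth}
Assume ETH. Fix $d\ge7$, $A\ge1$ and $\gamma<\frac12\lfloor\frac{d-1}{2}\rfloor$. No algorithm finds $(A,A)$-approximate solutions of task \textup{(H)}, for inputs in $\Real^d$ and $\sigma=\lambda=1$, in time $\exp(O((\log N)^\gamma))$. In particular, no polynomial-time algorithm does.
\end{theorem}

The proof is in Appendix C. For $\lambda=1$ we have $\Gamma\le N+2$. Hence, under ETH and for $d\ge7$, the two theorems give the complexity of constant-factor approximation as $\exp((\log N)^{\Theta(d)})$.

\subsection{The Coefficient Penalty}

\begin{theorem}
\label{th:coef}
Consider task \textup{(C)} with inputs in $\Real^2$ and $\sigma=\lambda=1$.
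\begin{itemize}
\item[a)] For every constant $A\ge1$, finding an $(A,N^{1/15})$-approximate solution is NP-hard.
\item[b)] For every $0<\gamma<1$, no quasi-polynomial-time algorithm finds a $\big(2^{(\log N)^{1-\gamma}},N^{1/15}\big)$-approximate solution, unless every problem in NP can be solved in quasi-polynomial time.
\end{itemize}
\end{theorem}

The proof is in Appendix D. Thus, unless P $=$ NP, no polynomial-time method, greedy or otherwise, has a constant approximation ratio for the formulation adopted in \cite{PBT}.

\begin{remark}
The hard instances repeat some inputs many times, but exact repetition is not essential. Moving each input by at most $N^{-2}$ changes $\bm K$ by $O(1/N)$ in norm. For $\lambda=1$, this changes the least cost of each deleted set by a factor $1+O(1/N)$, in both tasks. The proofs leave room for such a factor. Theorems \ref{th:eth} and \ref{th:coef} therefore also hold for distinct inputs, where $\bm K$ has full rank.
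\end{remark}

\subsection{Identification of the Outliers}

Suppose that the data follow the model
\begin{equation}
\label{eq:model}
y_i=g(\bm x_i)+u_i+\eta_i,\qquad g=f+c,\qquad \|\bm u\|_0\le k,\qquad \|\bm\eta\|^2+\lambda\|f\|_\cH^2\le\varepsilon .
\end{equation}
The positions and values of the outliers are arbitrary. Define
\[
E_{\bm x}(k)=\sup\Big\{|f(\bm x)+c|:\ \sum_{i\notin\mathcal T}(f(\bm x_i)+c)^2+\lambda\|f\|_\cH^2\le\varepsilon,\ |\mathcal T|\le2k\Big\},
\]
where the supremum is over $f\in\cH$, $c\in\Real$ and sets $\mathcal T$ of samples.

\begin{corollary}
\label{cor:id}
Under \eqref{eq:model}, every estimator of $g(\bm x)$ has worst-case error at least $E_{\bm x}(k)$. With $k'=\lceil(1+\delta)k\rceil$, the output $\hat g=\hat f+\hat c$ of Theorem \ref{th:scheme} satisfies
\[
|\hat g(\bm x)-g(\bm x)|\le(2+\delta)E_{\bm x}(k')\qquad\text{for all }\bm x .
\]
Moreover, $\hat\cS$ has at most $(1+\delta)k$ elements and contains every $i$ with $|u_i|>(2+\delta)\big(\sqrt\varepsilon+E_{\bm x_i}(k')\big)$.
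\end{corollary}

\begin{proof}
Take $g=f+c$ and $\mathcal T$ as in the supremum, and split $\mathcal T$ into two parts of size at most $k$. Let $y_i$ be $g(\bm x_i)$ on the first part, $-g(\bm x_i)$ on the second, and $0$ elsewhere. These data satisfy \eqref{eq:model} for both $g$ and $-g$, which proves the lower bound.

For the upper bound, $\OPT(\varepsilon)\le k$, so $|\hat\cS|\le(1+\delta)k$. Let $\mathcal T$ be the union of $\hat\cS$ and the support of $\bm u$; then $|\mathcal T|\le2k'$. By the triangle inequality, $(\hat g-g)/(2+\delta)$ is admissible in the supremum with this $\mathcal T$. Finally, if $i\notin\hat\cS$, then
\[
|u_i|\le|y_i-\hat g(\bm x_i)|+|\eta_i|+|\hat g(\bm x_i)-g(\bm x_i)|\le(2+\delta)\big(\sqrt\varepsilon+E_{\bm x_i}(k')\big).\qedhere
\]
\end{proof}

\section{Conclusions}
\label{sec:concl}

For the Gaussian kernel in fixed dimension, the two usual formulations of robust kernel ridge regression are not computationally interchangeable. With the RKHS penalty, overlapping regions yield near-optimal solutions for all data, in quasi-polynomial time when $\lambda\ge N^{-O(1)}$. With the coefficient penalty, constant-factor approximation is NP-hard in the plane.

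Both lower bounds concern the worst case and use strongly clustered inputs. They say nothing about regular lattices or random data, and so they do not conflict with the experiments in \cite{PBT}. We have not determined whether task (H) has a polynomial-time approximation scheme for $d\le6$, nor the exact exponent of $\log N$ for larger $d$.

\appendix

\section*{Appendix A. Proof of Theorem \ref{th:scheme}}

The space $\cH$ contains no non-zero compactly supported function, so cutoffs cannot be applied in it directly. We first truncate the series \eqref{eq:norm}. Let $m_0=\lceil CL\rceil\ge d$ and $s=6m_0$, and define
\[
(Df)(\bm x)=\Big(\pi^{-d/2}\sum_{|\beta|\le s}\frac{(\partial^\beta f(\bm x))^2}{4^{|\beta|}\beta!}\Big)^{1/2},\qquad \|f\|_s^2=\int(Df)^2 .
\]
Let $\Phi_s(\cI)$ be the minimum in \eqref{eq:Phi} taken over the Sobolev space $H^s(\Real^d)$, with $\|f\|_s$ in place of $\|f\|_\cH$.

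\begin{lemma}
\label{lem:trunc}
For every $\cI$, $\ \Phi_s(\cI)\le\Phi(\cI)\le(1+\delta)\Phi_s(\cI)$.
\end{lemma}

\begin{proof}
The first inequality holds because $\|f\|_s\le\|f\|_\cH$. For the second, put $t=\|\bm\omega\|^2/4$. The norm $\|\cdot\|_s$ has Fourier weight $e_s(t)=\sum_{j\le s}t^j/j!$ in place of $e^t$. Split $f=f_1+f_2$ into the frequencies $t\le m_0$ and $t>m_0$.

For $t\le m_0$ we have $e^t-e_s(t)\le e^t\,t^{s+1}/(s+1)!\le2^{-s}e^t$. Hence $\|f_1\|_\cH^2\le(1-2^{-s})^{-1}\|f\|_s^2$.

For $t>m_0$ we have $e_s(t)\ge t^{m_0}/m_0!\ge t^d\,m_0^{-d}\,2^{m_0-1}$. Hence $\|f_2\|_{H^d}^2\le Cm_0^d2^{-m_0}\|f\|_s^2$. Apply the Sobolev embedding on unit cubes, each of which holds at most $e^d\|\bm K\|$ inputs. This gives
\[
\sum_if_2(\bm x_i)^2\le C\|\bm K\|\,\|f_2\|_{H^d}^2\le C\,\Gamma\,m_0^d\,2^{-m_0}\,\lambda\|f\|_s^2\le(\delta/10)^2\lambda\|f\|_s^2 .
\]
Take $f$ optimal for $\Phi_s(\cI)$ and use $f_1$ in \eqref{eq:Phi}. The triangle inequality gives $\sqrt{\Phi(\cI)}\le(1+\delta/5)\sqrt{\Phi_s(\cI)}$.
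\end{proof}

Next we construct the cutoffs. Let $\varphi$ be the $(s+1)$-fold convolution of the uniform density on $[-\frac w{s+1},\frac w{s+1}]^d$. It is supported in $[-w,w]^d$. A \emph{cutoff} is the convolution $\chi$ of $\varphi$ with the indicator of a cube. Placing each derivative on a different factor of the convolution gives
\[
0\le\chi\le1,\qquad |\partial^\beta\chi|\le\big((s+1)/w\big)^{|\beta|}\quad(|\beta|\le s).
\]

\begin{lemma}
\label{lem:cut}
Let $\vartheta=2^{-d/2}\delta$. For every cutoff $\chi$ and every $f\in H^s(\Real^d)$, we have $D(\chi f)\le(\chi+\vartheta)Df$ on the support of $\chi$, and $D(\chi f)=0$ elsewhere.
\end{lemma}

\begin{proof}
Let $a_\beta=(4^{|\beta|}\beta!)^{-1/2}$. For $\beta'\le\beta$ and $|\beta|\le s$,
\[
a_\beta\binom{\beta}{\beta'}=a_{\beta-\beta'}\,\frac{2^{-|\beta'|}}{\beta'!}\sqrt{\frac{\beta!}{(\beta-\beta')!}}\le a_{\beta-\beta'}\,\frac{(\sqrt s/2)^{|\beta'|}}{\beta'!}.
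\]
Expand $\partial^\beta(\chi f)$ by the Leibniz rule and apply Minkowski's inequality. The term with no derivative on $\chi$ contributes $\chi\,Df$. The others contribute at most
\[
\sum_{\beta'\ne0}\frac1{\beta'!}\Big(\frac{(s+1)\sqrt s}{2w}\Big)^{|\beta'|}Df=\Big(e^{d(s+1)\sqrt s/(2w)}-1\Big)Df .
\]
By the choice of $w$ in \eqref{eq:par}, this is at most $\vartheta\,Df$.
\end{proof}

The next lemma says that the KRR cost is nearly additive over the ROIs.

\begin{lemma}
\label{lem:local}
Let $\cS$ be any set of samples and $\cI=\cS^c$.
\begin{itemize}
\item[a)] For every shift, $\Phi(\cI)\le(1+\delta)^3\sum_\cB\Phi(\cI\cap\cB)$.
\item[b)] For some shift, $\sum_\cB|\cS\cap\cB|\le(1+3\delta)|\cS|$ and $\sum_\cB\Phi(\cI\cap\cB)\le(1+\delta)^6\Phi(\cI)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $\psi_\cB$ be the cutoff of the tile of $\cB$. These functions sum to one, and $\psi_\cB$ is supported in the ROI $\cB$. Let $f_\cB$ attain $\Phi(\cI\cap\cB)$, and put $f=\sum_\cB\psi_\cB f_\cB$. By convexity,
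\[
(y_i-f(\bm x_i))^2\le\sum_{\cB\ni i}(y_i-f_\cB(\bm x_i))^2 .
\]
Each point lies in at most $2^d$ ROIs, and $\sum_\cB\psi_\cB^2\le1$. Lemma \ref{lem:cut} and the Cauchy--Schwarz inequality therefore give
\[
(Df)^2\le(1+2^{d/2}\vartheta)^2\sum_\cB(Df_\cB)^2 .
\]
Hence $\Phi_s(\cI)\le(1+\delta)^2\sum_\cB\Phi(\cI\cap\cB)$, and Lemma \ref{lem:trunc} gives the claim.

b) Let $f$ attain $\Phi(\cI)$. Let $\chi_\cB$ be the cutoff of the tile enlarged by $2w$. It equals one on the ROI $\cB$ and is supported in the tile enlarged by $3w$. Let $Z(\bm x)\ge1$ be the number of these largest cubes that contain $\bm x$.

We have $Z\le2^d$, and $Z(\bm x)>1$ only if $\bm x$ is within $3w$ of the boundary of a tile. For a uniformly random shift this has probability at most $7d/M$. Thus $\mathbb E[Z(\bm x)-1]\le\delta$ for every $\bm x$. Consider the non-negative random variables
\[
X=\sum_{i\in\cS}(Z(\bm x_i)-1),\qquad
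Y=\sum_{i\in\cI}(Z(\bm x_i)-1)(y_i-f(\bm x_i))^2+\lambda\int(Z-1)(Df)^2 .
\]
Their means are at most $\delta|\cS|$ and $\delta\Phi(\cI)$. By Markov's inequality, some shift has both $X\le3\delta|\cS|$ and $Y\le3\delta\Phi(\cI)$.

The bound on $X$ gives the first claim. Using $\chi_\cB f$ in each ROI, Lemma \ref{lem:cut} gives
\[
\sum_\cB\Phi_s(\cI\cap\cB)\le(1+\delta)^2\big(\Phi(\cI)+Y\big)\le(1+\delta)^5\Phi(\cI).
\]
Lemma \ref{lem:trunc} then gives the second claim.
\end{proof}

\begin{lemma}
\label{lem:search}
Let $\Phi^*$ be the minimum of $\Phi(\cB\setminus\cS)$ over $\cS\subseteq\cB$ with $|\cS|=m$. Then
\[
\Phi(\cB\setminus\cS_{\cB,m})\le V_{\cB,m}\le(1+\delta)^4\Phi^* .
\]
\end{lemma}

\begin{proof}
The first inequality holds because the $\phi_\beta$ are orthonormal. For the second, note that $T/\Gamma\le\Phi^*\le T$. The coefficient sequence $\bm\theta$ of an optimal function satisfies $\lambda\|\bm\theta\|^2\le\Phi^*\le T$.

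On the ROI, $t:=2\|\bm x\|^2\le2d\ell^2$, so
\[
\sum_{|\beta|>p}\phi_\beta(\bm x)^2=e^{-t}\sum_{j>p}\frac{t^j}{j!}\le\frac{t^{p+1}}{(p+1)!}\le2^{-p}.
\]
Also $|\cB|\le C\ell^d\|\bm K\|$, so $|\cB|2^{-p}\le\delta^2\lambda$. Dropping the coefficients with $|\beta|>p$ therefore moves the vector of fitted values by at most $\delta\sqrt\lambda\,\|\bm\theta\|\le\delta\sqrt{\Phi^*}$.

Now round the other coefficients towards zero, onto the grid of Section \ref{sec:local}. This moves the fitted values by at most
\[
\sqrt{\|\bm K\|}\cdot\frac\delta\Gamma\sqrt{T/\lambda}\le\delta\sqrt{T/\Gamma}\le\delta\sqrt{\Phi^*}.
\]
Neither step increases $\|\bm\theta\|$. Hence $V_{\cB,m}\le(1+2\delta)^2\Phi^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:scheme}]
Let $\cS$, $f$, $c$ be an optimal solution. A single sample can be fitted at zero cost, so some sample $i$ is retained. For it,
\[
|y_i-c|\le\sqrt\varepsilon+\|f\|_\cH\le\sqrt\varepsilon+\sqrt{\varepsilon/\lambda}\le2\sqrt{\Gamma\varepsilon}.
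\]
The algorithm therefore tries a bias within $\delta\sqrt{\varepsilon/N}$ of $c$. For that bias, $\Phi(\cS^c)\le(1+\delta)^2\varepsilon$.

Take the shift of Lemma \ref{lem:local}b and $m_\cB=|\cS\cap\cB|$. By Lemma \ref{lem:search}, $\sum_\cB V_{\cB,m_\cB}\le(1+\delta)^{12}\varepsilon$. So a set of size at most $(1+3\delta)\OPT(\varepsilon)$ is recorded. By Lemmas \ref{lem:local}a and \ref{lem:search} and the monotonicity of $\Phi$, every recorded set has cost at most $(1+\delta)^{15}\varepsilon$. Replacing $\delta$ by $\delta/30$ gives the stated accuracy.

There are $O(N^{3/2}\sqrt\Gamma/\delta)$ biases and $M^d$ shifts. Each grid has at most $(1+2\Gamma\sqrt r/\delta)^r$ points, where $r=O(\ell^{2d})=O(L^{3d}\delta^{-4d})$. For one bias and one shift, the work is $O(N^2r)$ times this bound, since $\sum_\cB|\cB|\le2^dN$. The final KRR fit takes $O(N^3)$ operations. The stated running time follows.
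\end{proof}

\section*{Appendix B. A Hard Family of Linear Systems}

An instance of \emph{Label Cover} consists of a bipartite graph with edge set $\cE$, an alphabet for each side, both of size at most $|\Sigma|$, and a map $\pi_e$ from left labels to right labels for each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $v$. A reduction from 3SAT has \emph{soundness} $\varsigma$ if satisfiable formulas give instances in which all edges can be satisfied, while unsatisfiable formulas give instances in which at most a fraction $\varsigma$ can. We use two published reductions, for formulas of size $n_0$.

\begin{itemize}
\item[(LC1)] For every integer $t\ge1$, soundness $2^{-t}$ is achieved in time $n_0^{O(t)}$, with $|\cE||\Sigma|\le n_0^{O(t)}$ \cite{ALMSS,Raz}.
\item[(LC2)] Every constant soundness $\varsigma>0$ is achieved in polynomial time, with $|\cE|\le n_0^{1+o(1)}$ and $|\Sigma|$ depending only on $\varsigma$ \cite{MR}.
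\end{itemize}

A \emph{simple system of size $n$} has at most $n$ variables and equations in total. Each equation has the form $\xi_a=0$, $\xi_a=1$ or $\xi_a+\xi_b=\xi_c$, with $a,b,c$ distinct. Some of the variables are marked as \emph{priced}.

\begin{lemma}
\label{lem:source}
From a Label Cover instance and a number $R\ge1$, one can construct in polynomial time a simple system of size $n=O(|\cE||\Sigma|+R)$, with $n\ge10R$, and an integer $1\le k_0\le n$, such that the following hold.
\begin{itemize}
\item[a)] If all edges can be satisfied, the system has a $0/1$ solution with $k_0$ non-zero priced variables.
\item[b)] If every labeling satisfies less than a fraction $1/R$ of the edges, then every real vector that satisfies all equations to within $n^{-4}$ has more than $Rk_0$ priced entries above $n^{-4}$ in absolute value.
\end{itemize}
\end{lemma}

\begin{proof}
Discard isolated vertices. Introduce a variable $\xi_{u,a}$ or $\xi_{v,a'}$ for each vertex and label. Introduce a priced variable $\xi_{e,a}$ for each edge $e=(u,v)$ and left label $a$. Impose
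\[
\sum_{a'}\xi_{v,a'}=1,\qquad \sum_{a:\,\pi_e(a)=a'}\xi_{u,a}=\xi_{v,a'},\qquad \xi_{e,a}=\xi_{u,a}.
\]
Break these into simple equations, using partial sums and a variable fixed to zero. Take $k_0=|\cE|$, and take $n$ to be at least $10(|\Sigma|+R)$. The indicator vector of a satisfying labeling proves a).

In b), each displayed equation holds to within $n^{-3}$. So each right vertex $v$ has a label $a'(v)$ with $\xi_{v,a'(v)}\ge0.9/|\Sigma|$. Let $\mathcal L_u$ be the set of labels $a$ with $\xi_{u,a}\ge1/(2|\Sigma|^2)$. By the second equation, for each edge $e=(u,v)$ some $a\in\mathcal L_u$ has $\pi_e(a)=a'(v)$.

Label each $v$ by $a'(v)$, and each $u$ by a random element of $\mathcal L_u$. By convexity, the expected fraction of satisfied edges is at least
\[
\frac1{|\cE|}\sum_{e=(u,v)}\frac1{|\mathcal L_u|}\ \ge\ \frac{|\cE|}{\sum_{e=(u,v)}|\mathcal L_u|}.
\]
Hence $\sum_{e=(u,v)}|\mathcal L_u|>Rk_0$. By the third equation, $\xi_{e,a}>n^{-4}$ for every $a\in\mathcal L_u$.
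\end{proof}

Both reductions below place many identical samples at one location. We call such a group \emph{erased} if more than half of its samples are deleted. If the cost is at most $J$, the residual at a group of $W$ samples that is not erased is at most $\sqrt{2J/W}$.

Each reduction produces an integer $k$. In case a) it ensures $\OPT(\varepsilon)\le k$, and in case b) it ensures $\OPT(G\varepsilon)>Ak$. An $(A,G)$-approximate solution then tells the two cases apart by its number of deletions. Throughout, $n$ is assumed large.

\section*{Appendix C. Proof of Theorem \ref{th:eth}}

We encode a simple system by the values of a polynomial of degree $m\ll n$, and then imitate polynomials with the kernel. Let $q=\lfloor(d-1)/2\rfloor\ge3$. We may assume $d=2q+1$, since appending a zero coordinate does not change $\bm K$. Apply (LC2) and Lemma \ref{lem:source} with $R=2A$, so that $n\le n_0^{1+o(1)}$. Implied constants may depend on $d$ and $A$.

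\medskip\noindent\textbf{Step 1: from equations to parallelograms.}
Choose an even $T=\Theta(n^{1/q})$ with $T^q\ge4n$. The grid $\{0,\dots,T-1\}^q$ splits into at least $n$ disjoint squares $\{o,\,o+e_1,\,o+e_2,\,o+e_1+e_2\}$, where $e_1,e_2$ are the first two coordinate vectors.

Give each variable one point of a square of its own. Give each equation $\xi_a+\xi_b=\xi_c$ a whole square, whose four corners stand for $0,\xi_a,\xi_b,\xi_c$, in this order. Let $\cV$ consist of all these points and their translates by
\[
v_0=\big(\tfrac12,\tfrac1{2T},0,\dots,0\big).
\]
We \emph{pin} the translates, and the corners $o$ of the equation squares, to the value $0$. We pin the point of a variable to $0$ or $1$ if an equation prescribes that value.

The \emph{tests} are the following parallelograms:
\begin{itemize}
\item each equation square;
\item the set $\{v,\,v+v_0,\,v',\,v'+v_0\}$, whenever the corner $v$ stands for the variable whose point is $v'$.
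\end{itemize}
No non-zero difference of grid points is parallel to $v_0$, so all tests are non-degenerate. A function on the vertices of such a parallelogram is the restriction of an affine function exactly when its sums over the two diagonals agree. Hence the solutions of the system correspond to the functions $\xi$ on $\cV$ that take the pinned values and are affine on every test. If the pins and the diagonal identities hold to within some error, the equations hold to within a constant times that error.

There are at most $4n$ tests. Give each a different \emph{address} $a\in\{0,\dots,T-1\}^q$.

\medskip\noindent\textbf{Step 2: from parallelograms to a polynomial.}
Let $D=2qT$ and $m=2D$. For a test with address $a$ and each of its vertices $v$, consider the line
\[
z_{a,v}(t)=\big(t,\ (1-t)a,\ tv\big)\in\Real^{2q+1}.
\]
It joins $(0,a,0)$ to $(1,0,v)$. We use three kinds of data locations:
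\begin{itemize}
\item \emph{heavy}: $z_{a,v}(j/m)$ for $j=0,\dots,m-1$, with response $0$;
\item \emph{heavy}: $(1,0,v)$ for each pinned $v$, with the pinned value as response;
\item \emph{light}: $(1,0,v)$ for the point $v$ of each priced variable, with response $0$.
\end{itemize}
All their coordinates lie in $[0,m]$. Put
\[
g(t)=\frac1{m!}\prod_{j=0}^{m-1}(mt-j)=\sum_{i=1}^mg_i\,t^i(1-t)^{m-i}.
\]
Then $g(j/m)=0$ for $0\le j<m$, $\ g(1)=g_m=1$ and $|g'(0)|=1$. Writing $mt-j=(m-j)t-j(1-t)$ shows that $\sum_i|g_i|\le m^m$.

\begin{lemma}
\label{lem:poly}
\textup{a)} Let $\xi:\cV\to\{0,1\}$ be affine on every test. There is a polynomial $P$ of degree at most $m$, whose coefficients have absolute sum at most $m^{O(m)}$, such that $P(z_{a,v}(t))=\xi(v)g(t)$ on every line and $P(1,0,v)=\xi(v)$ for all $v\in\cV$.

\textup{b)} Let $P$ have degree at most $m$ and be within $\tau$ of the response at every heavy location. Then $\xi(v):=P(1,0,v)$ satisfies every equation of the system to within $m^{O(m)}\tau$.
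\end{lemma}

\begin{proof}
a) On $\cV$, each coordinate takes at most $2T$ values, which are at least $1/(2T)$ apart. Tensor product Lagrange interpolation gives a polynomial $\Xi$ of degree at most $D$ that agrees with $\xi$ on $\cV$. It also gives polynomials $\Lambda_a$ of degree at most $D$, equal to $1$ at the address $a$ and to $0$ at the other addresses. Their coefficients are bounded by $m^{O(m)}$.

Let $H_a$ be an affine function that agrees with $\xi$ on test $a$. By Cramer's rule, its coefficients can be taken to be at most $m^{O(1)}$. For $U,V\in\Real^q$ define
\begin{align*}
P(t,U,V)={}&\sum_{1\le i<D}g_i\sum_a\Big[(1-t)^{m-i}\Lambda_a\Big(\frac U{1-t}\Big)\Big]\Big[t^iH_a\Big(\frac Vt\Big)\Big]\\
&+\sum_{D\le i\le m}g_i\,(1-t)^{m-i}\Big[t^i\,\Xi\Big(\frac Vt\Big)\Big].
\end{align*}
In each bracket, the exponent is at least the degree of the polynomial it multiplies. So each bracket is a homogeneous polynomial in $(1-t,U)$ or in $(t,V)$. Thus $P$ is a polynomial of degree at most $m$, and it satisfies the coefficient bound.

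On the line $z_{a,v}$ only the address $a$ contributes to the inner sum, and $H_a(v)=\Xi(v)=\xi(v)$. This gives $P=\xi(v)g(t)$. At $(1,0,v)$ only the term $i=m$ survives, and it equals $\xi(v)$.

b) The restriction of $P$ to the line $z_{a,v}$ has degree at most $m$. Lagrange interpolation at $0,\frac1m,\dots,1$ shows that its derivative at $t=0$ is $g'(0)\xi(v)$, up to an error of at most $m^{O(m)}\tau$. By the chain rule, the same derivative equals
\[
\nabla P(0,a,0)\cdot(1,-a,v),
\]
which is an affine function of $v$. Since $|g'(0)|=1$, the diagonal identity of every test holds to within $m^{O(m)}\tau$. The pins hold to within $\tau$, and Step 1 gives the claim.
\end{proof}

\noindent\textbf{Step 3: from polynomials to the kernel.}
Let $\rho=m^{-C_1m}$, where the integer constant $C_1$ is chosen last, and let $W=\rho^{-2m-2}$. For each location $z$, place identical samples at $\bm x=\rho z$: there are $W$ of them if $z$ is light, and $n^2W$ if $z$ is heavy. Then $N\le m^{O(1)}W$, so
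\begin{equation}
\label{eq:size}
\log N=O(m^2\log m)=O(n^{2/q}\log n).
\end{equation}

For $P$ as in Lemma \ref{lem:poly}a, let $f_P(\bm x)=e^{-\|\bm x\|^2}P(\bm x/\rho)$. By \eqref{eq:basis}, $\|f_P\|_\cH\le B\rho^{-m}$, for an integer $B=m^{O(m)}$ that depends neither on $\xi$ nor on $C_1$. Set
\[
\varepsilon=2B^2\rho^{-2m},\qquad k=k_0W .
\]

In case a) of Lemma \ref{lem:source}, take $P$ from the $0/1$ solution. Delete the $k$ samples at its non-zero priced variables, and use $f_P$ with $c=0$. The polynomial matches every remaining response, and the responses are $0$ or $1$. So each residual is at most $\|\bm x\|^2\le dm^2\rho^2$. The cost is at most $Nd^2m^4\rho^4+B^2\rho^{-2m}\le\varepsilon$. Hence $\OPT(\varepsilon)\le k$.

In case b), suppose that some $f+c$ has cost at most $A\varepsilon$ after at most $Ak$ deletions. No heavy group is erased, since $Ak<n^2W/2$. At most $2Ak_0$ light groups are erased. At the other groups, the residual is at most $\sqrt{2A\varepsilon/W}=2\sqrt A\,B\rho$.

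Let $P(z)$ be the Taylor polynomial of degree $m$ of $f(\rho z)+c$ at the origin. By \eqref{eq:deriv}, the remainder at every data location is at most
\[
(2dm\rho)^{m+1}\|f\|_\cH\le\sqrt{2A}\,B\,(2dm)^{m+1}\rho .
\]
So $P$ is within $\tau=m^{O(m)}\rho$ of the response at every group that is not erased, where the implied constant does not depend on $C_1$. For $C_1$ large, Lemma \ref{lem:poly}b gives a vector that satisfies the system to within $n^{-4}$. At most $2Ak_0=Rk_0$ of its priced entries exceed $n^{-4}$ in absolute value. This contradicts Lemma \ref{lem:source}b, so $\OPT(A\varepsilon)>Ak$.

\medskip\noindent\textbf{Step 4: the running time.}
Let $\gamma'=\max\{\gamma,1\}$, which is less than $q/2$. By \eqref{eq:size}, writing down the instance and running the supposed algorithm takes time
\[
\exp\Big(O\big((n^{2/q}\log n)^{\gamma'}\big)\Big)\le\exp\big(n_0^{2\gamma'/q+o(1)}\big)=2^{o(n_0)}.
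\]
This contradicts ETH. \qed

\section*{Appendix D. Proof of Theorem \ref{th:coef}}

Deleting the samples at an isolated location frees the coefficient of the kernel centered there, so that coefficient can serve as a variable. A pair of very close locations measures a directional derivative of the fit, which is a linear combination of the neighboring variables. The pair's own kernels could change that derivative only with coefficients that the penalty forbids. Each pair therefore enforces a linear equation.

Apply Lemma \ref{lem:source} with $R=4A$, so that $A\le n$. Write the system as $\bm F\bm\xi=\bm b$, where $\bm F$ has $n_1\le n$ rows and $n_2\le n$ columns. Its entries are $0$ or $\pm1$, with at most three non-zero entries in each row, and $\bm b\in\{0,1\}^{n_1}$.

\medskip\noindent\textbf{Step 1: a circuit on $\mathbb Z^2$.}
The circuit has two kinds of nodes. A \emph{wire node} $v$ carries a value $\zeta_v$. A \emph{sensor} $p$ carries one or two directions $e$, and imposes for each the equation
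\begin{equation}
\label{eq:sensor}
\sum_{v:\ \|v-p\|=1}\langle e,v-p\rangle\,\zeta_v=b_{p,e},
\end{equation}
where the sum is over wire nodes.

For each row $i$ and column $j$, let $o=(4j,4i)$. Place wire nodes at $o\pm(0,1)$, at $o\pm(1,0)$ and at $o+(2,1)$. Place sensors as follows.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Position & Directions & Effect\\\hline
$o$ & $(1,0)$ and $(0,1)$ & row $i$ crosses column $j$\\
$o+(0,2)$, for $i<n_1$ & $(0,1)$ & continues column $j$\\
$o+(1,1)$ & $(1,0)$ & copies column $j$ to $o+(2,1)$\\
$o+(2,0)$ & $(1,-F_{ij})$ & adds $F_{ij}$ times this copy to row $i$\\
$(2,4i)$, once per row & $(1,0)$ & starts row $i$ at zero\\\hline
\end{tabular}
\end{center}
All right-hand sides $b_{p,e}$ are zero, except at $(4n_2+2,4i)$, where the right-hand side is $-b_i$. Wire nodes have odd coordinate sum and sensors have even coordinate sum, so sensors are adjacent only to wire nodes. There are $\nu\le10n^2$ nodes.

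Call $(4j,3)$ the \emph{terminal} of column $j$, and let $\xi_j$ be its value. A terminal is priced if its variable is. Equations \eqref{eq:sensor} say that column $j$ carries $\xi_j$, that row $i$ carries the partial sums of $\sum_jF_{ij}\xi_j$, and that the full sum is $b_i$. Thus a $0/1$ solution of the system extends to a solution of the circuit with $|\zeta_v|\le3$. Conversely, if all equations \eqref{eq:sensor} hold to within $\tau$, the terminal values satisfy the system to within $O(n^2\tau)$.

\medskip\noindent\textbf{Step 2: the data.}
Write $O^*(x)$ for a quantity bounded by $n^{C_0}x$ for large $n$, where $C_0$ is an absolute constant. Choose integers $r$ and $Q$ with $1\le Qe^{-r^2}\le2$, such that $Q$ is polynomial in $n$ but exceeds a sufficiently large fixed power of $n$. Then $r=O^*(1)$. Let $h=Q^{-3}$. The samples are:
\begin{itemize}
\item for each wire node $v$, a group at $rv$ with response $0$, of size $\nu Q^4$ if $v$ is a priced terminal and of size $Q^4$ otherwise;
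\item for each sensor $p$ and each of its directions $e$, two groups of size $Q^6$, at $rp\pm he$, with responses $\pm h\,b_{p,e}/Q$.
\end{itemize}
Then $N\le Q^7$. Set
\[
\varepsilon=Q^{-3},\qquad k=(k_0+1)\nu Q^4 .
\]

Let $f=\sum_i\alpha_i\kappa(\cdot,\bm x_i)$. A group of $W$ samples whose coefficients sum to $a$ contributes at least $a^2/W$ to $\|\bm\alpha\|^2$, with equality when the coefficients are equal. We also use the following estimates, for points within $2h$ of the scaled positions of two distinct nodes.
\begin{itemize}
\item If the nodes are adjacent, the kernel between the points is $O(Q^{-1})$. The gradient of $\kappa(\cdot,rv)$ at $rp$ is exactly $2re^{-r^2}(v-p)$.
\item If they are not adjacent, their lattice distance is at least $\sqrt2$. The kernel and its gradient are then $O^*(Q^{-2})$.
\end{itemize}
The first and second derivatives of $\kappa$ are bounded everywhere by an absolute constant.

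\medskip\noindent\textbf{Step 3: case a).}
Extend the $0/1$ solution to values $\zeta_v$. Delete the groups of all wire nodes, except those of the priced terminals with $\zeta_v=0$. This deletes at most $k$ samples. Take $c=0$, and give each deleted group the total coefficient
\[
\mu_v=\frac{\zeta_v}{2re^{-r^2}Q}=O(1).
\]

Give each remaining node $p$ a total coefficient $\mu_p$, spread evenly over its samples. Choose these numbers so that $f(rp)=0$ at every remaining node. This is a linear system with matrix $\bm I+O^*(Q^{-1})$ and right-hand side $O^*(Q^{-1})$. It therefore has a solution with $\mu_p=O^*(Q^{-1})$.

The retained terminals now have zero residual. At a sensor $p$, its own kernels contribute nothing to $\nabla f(rp)$, by symmetry. The deleted neighbors contribute $b_{p,e}/Q$ to $\langle e,\nabla f(rp)\rangle$, by \eqref{eq:sensor}. All other nodes contribute $O^*(Q^{-2})$. By Taylor's formula, the residuals at $rp\pm he$ are
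\[
O^*(hQ^{-2}+h^2)=O^*(Q^{-5}).
\]
The squared residuals sum to $O^*(Q^6\cdot Q^{-10})=O^*(Q^{-4})$. Every group has at least $Q^4$ samples, so $\|\bm\alpha\|^2=O^*(Q^{-4})$ as well. The cost is at most $\varepsilon$, and $\OPT(\varepsilon)\le k$.

\medskip\noindent\textbf{Step 4: case b).}
Suppose that a solution deletes at most $Ak$ samples and has cost at most $N^{1/14}\varepsilon$. This cost is at most $\vartheta^2$, where $\vartheta=Q^{-5/4}$. The penalty gives three bounds:
\begin{itemize}
\item $|c|\le\vartheta$;
\item the total coefficient $\mu_v$ of a wire node is $O^*(\vartheta Q^2)$;
\item the total coefficient of a sensor group is at most $\vartheta Q^3=\vartheta/h$ in absolute value.
\end{itemize}
Since $Ak<Q^6/2$, no sensor group is erased, and the residual at each is at most $\sqrt2\,\vartheta h$.

Move the kernels of each sensor $p$ to its center $rp$, and let $\mu_p$ be the sum of their coefficients. Each kernel moves by $O(h)$, so
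\[
f=\sum_{\text{nodes }p}\mu_p\,\kappa(\cdot,rp)+f_0,\qquad |f_0|+\|\nabla f_0\|=O^*(\vartheta)\ \text{ everywhere}.
\]
At a sample of the sensor $p$ we have $f=O(\vartheta)$. Hence
\[
|\mu_p|\le O^*(\vartheta)+O^*(Q^{-1})\max_{p'}|\mu_{p'}|,
\]
where the maximum is over all nodes. If it is attained at a sensor, it is therefore $O^*(\vartheta)$. Otherwise it is attained at a wire node. In both cases, all the $\mu_p$ are $O^*(\vartheta Q^2)$.

The bias cancels in the difference of the two residuals of a sensor, which gives
\[
\frac{f(rp+he)-f(rp-he)}{2h}=\frac{b_{p,e}}Q+O(\vartheta).
\]
We evaluate the left-hand side term by term.
\begin{itemize}
\item The term $\mu_p\kappa(\cdot,rp)$ contributes zero, by symmetry.
\item The function $f_0$ and the non-adjacent nodes contribute $O^*(\vartheta)$.
\item An adjacent node $v$ contributes $2re^{-r^2}\langle e,v-p\rangle\mu_v+O(h|\mu_v|)$, and $h|\mu_v|=O^*(\vartheta)$.
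\end{itemize}
So the values $\zeta_v=2re^{-r^2}Q\mu_v$ satisfy every equation \eqref{eq:sensor} to within $O^*(\vartheta Q)=O^*(Q^{-1/4})$.

If the group of a priced terminal $v$ is not erased, then $f(rv)=O(\vartheta)$. The other nodes and $f_0$ contribute $O^*(Q^{-1}\cdot\vartheta Q^2)$ to $f(rv)$, so $\zeta_v=O^*(Q^{-1/4})$. At most $2A(k_0+1)\le Rk_0$ priced terminals are erased.

By Step 1 and the choice of $Q$, the terminal values satisfy the system to within $n^{-4}$, and at most $Rk_0$ priced entries exceed $n^{-4}$ in absolute value. This contradicts Lemma \ref{lem:source}b. Hence $\OPT(N^{1/14}\varepsilon)>Ak$.

\medskip\noindent\textbf{Step 5: conclusion.}
The data are rational and are constructed in time polynomial in $n$. Use (LC1) with $A=2^{t-3}$, so that the soundness $2^{-t}$ is less than $1/R$. Taking $t$ constant proves part a).

For part b), take $t=\lceil(\log n_0)^{j}\rceil$ for a constant $j$. Then $\log N=O((\log n_0)^{j+1})$. If $j/(j+1)>1-\gamma$, we have $A\ge2^{(\log N)^{1-\gamma}}$ for large $n_0$. An algorithm that is quasi-polynomial in $N$ would then decide 3SAT in time quasi-polynomial in $n_0$. \qed

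\end{document}
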